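# Quadratic Pseudo-Dimension at Depth Three for Spiking Networks with Sloped Pulses and High-Degree Synaptic Interactions

Claude

*Autonomous unpublished manuscript*

## Abstract

Schmitt bounded the pseudo-dimension of constant-depth networks of spiking neurons by $O(W\log(Wp))$, where $W$ is the number of parameters, $p$ is the degree of the synaptic interactions, and the pulses are rectangular. He asked whether such bounds extend to more general models. We settle the question with respect to the pulse shape, for single-spike networks with polynomial interactions. Among piecewise continuously differentiable pulses, the bound holds exactly for the step functions. Every other pulse admits networks of depth three with VC dimension $\Omega(W\log\binom{W+p}{p})$, for all $p\ge2$. This is quadratic for $p=W$. For piecewise polynomial pulses and double exponentials with commensurable time constants, it matches the upper bound for unrestricted depth once $p\ge W^2$.

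We also treat neurons that simply sum their inputs. Using the recent disproof of the $\tau$-conjecture for Newton polygons, we show that the bound $O(W\log W)$ fails at depth five for the alpha pulse. For any pulse with a rounded peak, that bound at depth five would imply that the permanent has no constant-free arithmetic circuits of polynomial size. All results concern noise-free networks with real-valued parameters and no limit on the firing times.

**Keywords:** spiking neurons, temporal coding, pulse shape, pseudo-dimension, arithmetic circuits

## 1 Introduction

Shallow neural networks are expected to need a number of training examples that is nearly proportional to their number $W$ of parameters. For piecewise polynomial activation functions this is a theorem: at constant depth the pseudo-dimension is $O(W\log W)$, although it can be quadratic in deep networks [3, 4, 17].

For spiking neurons with adjustable delays, Maass and Schmitt [20] found quadratic VC dimension at unrestricted depth. Schmitt [23] then obtained the bound $O(WD\log(WDp))$ for depth $D$ and synaptic interactions of degree $p$. In his model, therefore, small depth keeps the sample complexity low, and dendritic nonlinearity costs only the logarithm of its degree. He closed by asking whether this is the most general model with such bounds.

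Both articles use rectangular postsynaptic pulses. The pulses of biological neurons rise and decay gradually, as do those of the integrate-and-fire networks trained on neuromorphic hardware [12]. Recent theory gives covering numbers for ramp pulses with positive weights [21] and counts the regions of input space on which the same subnetwork is active [10]. It does not say whether Schmitt's conclusions survive a change of pulse.

We show that they do not. If the pulse has a nonzero slope anywhere, networks of depth three and degree $p\ge2$ reach VC dimension $\Omega(W\log\binom{W+p}{p})$. This exceeds $W\log(Wp)$ by an unbounded factor whenever $W$ and $p$ both grow. For a class of pulses that we call algebraic, we prove the upper bound $O(W^2\log(2p))$ at every depth. For these pulses and $p\geq W^2$, depth three is thus as costly as unrestricted depth.

Two further results require no synaptic nonlinearity. For the alpha pulse $te^{-t}$, the pseudo-dimension at depth five is not $O(W\log W)$. The proof uses the counterexample of [9] to a conjecture of Koiran, Portier, Tavenas, and Thomassé [16]. For an arbitrary pulse with a rounded peak we do not decide whether the bound holds, but we show that it would imply a superpolynomial lower bound for constant-free circuits computing the permanent.

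The lower bounds share one mechanism. A neuron whose potential barely reaches the threshold computes a root of its input. Moreover, products of $N$ square roots, all taken in parallel, span a space of dimension $2^N$. A single layer of neurons can therefore expose a number of bits of one delay that is proportional to $N$.

Several ingredients have earlier sources. Maass [19] computed weighted sums by small shifts of spikes against a reference spike. Square roots are familiar from grazing bifurcations [22] and from explicit firing-time formulas [12]. Storing many labels in one parameter is a standard device [17]. The route from root counts to the permanent was developed by Bürgisser [7] and Koiran [14]. Koiran's argument receives exponentially high powers as inputs, and Lemma 10 below produces them from a single layer of square roots. Our upper bounds adapt the methods of [4, 8, 11, 23].

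Sections 2 and 3 contain the definitions. Section 4 classifies the pulses, Section 5 treats linear summation, and Section 6 removes the depth restriction. Sections 7 and 8 discuss the scope of the results and what remains open.

## 2 Spiking Neurons with General Pulses

A *pulse* is a function $\varepsilon:\mathbb R\to\mathbb R$ that vanishes on $(-\infty,0)$ and has finitely many *breakpoints* $0=\beta_0<\dots<\beta_K$. On each interval $[\beta_k,\beta_{k+1})$, where $\beta_{K+1}=\infty$, it agrees with a continuously differentiable function on $\mathbb R$, called a *piece*. We distinguish three kinds of pulses.

- A *step pulse* has only constant pieces.
- An *algebraic pulse* has pieces that are all polynomials in $t$, or all polynomials in $e^{-\lambda t}$ for one $\lambda>0$.
- A *rounded pulse* is continuous and has a point $t^*>0$ with $\varepsilon(t)<\varepsilon(t^*)$ for all $t<t^*$. It is $C^2$ near $t^*$, with $\varepsilon'(t^*)=0$ and $\varepsilon''(t^*)<0$.

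The *alpha pulse* $te^{-t}$ and the double exponentials $e^{-\lambda t}-e^{-\mu t}$, $0<\lambda<\mu$, are rounded. The latter are algebraic when $\mu/\lambda$ is rational.

Synapse $i$ of a neuron $v$ has a weight $w_i\in\mathbb R$ and a delay $d_i\ge0$. A presynaptic spike at time $\tau_i$ produces the response
$$h_i(t)=w_i\,\varepsilon(t-\tau_i-d_i).$$
If the presynaptic neuron is silent, then $h_i=0$. The potential of $v$ is
$$P_v(t)=f_v(h_1(t),\dots,h_n(t)),$$
where the *interaction* $f_v$ is a real polynomial. We speak of *linear summation* if $f_v=h_1+\dots+h_n$. The neuron fires once, at the first time $t\ge0$ with $P_v(t)\ge\theta_v$. It is silent if there is no such time.

Networks are feedforward and use one pulse throughout. An input is a vector of nonnegative firing times of the input nodes. The output is the firing time of a designated neuron, or $0$ if that neuron is silent. The *depth* is the largest number of connections on a path from an input node to the output.

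The *parameters* are the weights, delays, and thresholds. As in [23], the interactions belong to the architecture and are not adjustable. For rectangular pulses our model is a special case of the one in [23], which also admits rational interactions. Admitting more interactions preserves all our lower bounds.

## 3 VC Dimension and Pseudo-Dimension

A class of binary functions *shatters* a finite set if it realizes every labeling of that set. Its *VC dimension* is the supremum of the sizes of shattered sets. The *pseudo-dimension* of a network is the VC dimension of the tests "the output on $s$ is at least $y$" on examples $(s,y)$, as the parameters vary. Keeping $y$ fixed gives the VC dimension of the network. All our lower bounds hold for this smaller quantity, and hence bound the sample complexity of distribution-free classification from below [2].

Let $\operatorname{Pdim}_\varepsilon(W,D,p)$ be the supremum of the pseudo-dimensions of networks with pulse $\varepsilon$, at most $W$ parameters, depth at most $D$, and interactions of degree at most $p$. For linear summation we write $\operatorname{Pdim}^{\rm lin}_\varepsilon(W,D)$. Logarithms are binary, $W\ge2$, and constants in upper bounds may depend on $\varepsilon$.

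We use the following consequence of [5]. Given $k\geq1$ real polynomials of degree at most $\Delta\geq1$ in $W$ variables, $\mathbb R^W$ can be partitioned into at most
$$(10k\Delta)^W \tag{1}$$
connected sets, on each of which every polynomial has constant sign in $\{-1,0,1\}$.

## 4 Networks of Bounded Depth

**Theorem 1.** *Let $\varepsilon$ be a pulse.*

*(a) If $\varepsilon$ is a step pulse, then $\operatorname{Pdim}_\varepsilon(W,D,p)=O(WD\log(Wp))$. If $\varepsilon$ is piecewise linear, then $\operatorname{Pdim}^{\rm lin}_\varepsilon(W,D)=O(WD\log W)$.*

*(b) If $\varepsilon$ is not a step pulse, then for all sufficiently large $W$ and all $p\ge2$,*
$$\operatorname{Pdim}_\varepsilon(W,3,p)\ \ge\ c\,W\log\binom{W+p}{p},$$
*where $c>0$ is an absolute constant.*

*(c) If $\varepsilon$ is rounded, then VC dimension $\Omega(W^2)$ is attained at depth three with linear summation in all hidden neurons and an output interaction of degree at most $W$.*

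For the lower bounds we show that neurons can extract roots, and then construct a circuit of roots that reads many bits from one number. The first step is to make a potential touch the threshold to a prescribed order.

**Lemma 2.** *Suppose that $\varepsilon$ is not a step pulse and that $r\ge2$ is even. There are $t^*,\kappa>0$ and a polynomial $g$ of degree at most $r$ such that $\Phi(s)=g(\varepsilon(t^*-s))$ satisfies $\Phi(0)=0$,*
$$\Phi(s)=-\kappa s^r(1+o(1))\quad(s\downarrow0),\qquad \sup_{s\ge\rho}\Phi(s)<0\quad\text{for all }\rho>0.$$
*If $\varepsilon$ is rounded and $r=2$, one can take $g(h)=h-\varepsilon(t^*)$.*

*Proof.* The rounded case follows from the definition and Taylor's theorem.

In general, the range of $\varepsilon$ contains an interval. By Sard's theorem we can choose a number $c\neq0$ in it that is not a critical value of any piece and not a one-sided limit of $\varepsilon$ at a breakpoint. The equation $\varepsilon(t)=c$ then has finitely many solutions in each bounded interval. Let $t^*$ be the first. It is not a breakpoint, and $\varepsilon'(t^*)\ne0$. By compactness, applied to each piece, $|\varepsilon-c|$ is bounded away from zero on $(-\infty,t^*-\rho]$. Take $g(h)=-(h-c)^r$. □

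All networks that we construct have an input node, the *clock*, that fires at time $0$. Let $\mathcal I$ be a finite set of inputs. A node $u$ *supplies* a function $z:\mathcal I\to\mathbb R$ if it fires on every $\omega\in\mathcal I$, at time $t_u(\omega)$ say, and
$$z(\omega)=\ell\bigl(\varepsilon(S-t_u(\omega))\bigr)$$
for some affine function $\ell$ and some number $S$ such that $\varepsilon$ is continuous at all points $S-t_u(\omega)$.

Fix a point $a$, not a breakpoint, with $\varepsilon'(a)\ne0$. Suppose that a node fires at time
$$T-\eta\,(y(\omega)+o(1))\qquad(\eta\downarrow0). \tag{2}$$
Then it supplies $y+o(1)$, as one sees by taking $S=T+a$ and $\ell(h)=(h-\varepsilon(a))/(\eta\varepsilon'(a))$.

**Lemma 3.** *Let $\varepsilon$ and $r$ be as in Lemma 2. Let nodes $u_1,\dots,u_n$ supply $z_1,\dots,z_n$, and let $Q$ be a polynomial with $Q(z_1,\dots,z_n)>0$ on $\mathcal I$. There are a time $T$ and, for each small $\eta>0$, a neuron with synapses from the clock and from $u_1,\dots,u_n$ whose firing time is (2) with*
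$$y=Q(z_1,\dots,z_n)^{1/r}.$$
*Its interaction has degree at most $\max(r,\deg Q)$. If $\varepsilon$ is rounded, $r=2$, and $Q$ is affine, linear summation suffices.*

*Proof.* Let $S_i,\ell_i$ belong to $u_i$, and choose $T\ge\max(t^*,S_1,\dots,S_n)$. Give the clock synapse, with response $h_0$, the delay $T-t^*$. Give the synapse from $u_i$ the delay $T-S_i$. Use unit weights, threshold $0$, and the interaction
$$g(h_0)+\kappa\eta^r\,Q(\ell_1(h_1),\dots,\ell_n(h_n)).$$
For a fixed input, the potential at time $T-s$ is $\Phi(s)+\kappa\eta^r q(s)$. Here $q$ does not depend on $\eta$, is bounded on $[0,T]$, and is continuous at $0$ with $q(0)=y^r$.

By Lemma 2 there is $\kappa'>0$ with $\Phi(s)\le-\kappa's^r$ on $[0,T]$. Hence, for a constant $C>y$, the potential is negative whenever $C\eta\le s\le T$. This rules out earlier firing. For $s=\eta\sigma$ with $0\le\sigma\le C$, the potential divided by $\kappa\eta^r$ converges uniformly to $y^r-\sigma^r$. The threshold is therefore first reached at $\sigma=y+o(1)$.

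In the last case of the lemma the interaction is affine. Its coefficients can then be moved into the weights and the threshold. □

A *root circuit of index $r$* is a directed acyclic graph with real-valued sources $x,\xi_1,\dots,\xi_q$ and one output gate. Each gate computes $Q(z_1,\dots,z_k)^{1/r}$ from its predecessors, for a polynomial $Q$ called its *radicand*. The *size* of the circuit is its number of wires.

A circuit with output $\mathcal C(x,\xi)$ *stores $n$ bits* if $x$ has exactly one outgoing wire and there are a finite set $X\subset\mathbb R$, vectors $\xi^1,\dots,\xi^n$, and a number $y_0$ with the following properties:

- All radicands are positive on $X\times\{\xi^1,\dots,\xi^n\}$.
- For every $\sigma\in\{-1,1\}^n$, some $x\in X$ satisfies $\sigma_j(\mathcal C(x,\xi^j)-y_0)>0$ for all $j$.

**Lemma 4.** *Let $\varepsilon$ and $r$ be as in Lemma 2. If a root circuit of index $r$ and size at most $W/10$ stores $n$ bits, there is a network of the same depth with at most $W$ parameters and VC dimension at least $nW/4$. Its neurons correspond to the gates and have interactions of the degrees given in Lemma 3.*

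*Proof.* Represent a source with value $y$ by an input node that fires at time $1-\eta y$, with $\eta$ small. Let $\mathcal I$ consist of the inputs representing the pairs $(x,\xi^j)$.

Replace the gates by neurons in topological order. Each time, apply Lemma 3 to the functions actually supplied by the predecessors, with a fresh value of $\eta$. Each step introduces an arbitrarily small error. Since $\mathcal I$ is finite and the radicands are positive and continuous, the accumulated error can also be made arbitrarily small. Comparing the output firing time with a constant then reproduces all the required sign patterns. A gate with $k$ incoming wires uses $2k+3\le5k$ parameters, so at most $W/2$ have been used.

The node representing $x$ fires at some time $\tau(x)$. It has a single synapse, with weight $w$ and delay $d$, onto a neuron $v$. Replace this node by $m=\lceil W/4\rceil$ input nodes, each connected to $v$ with weight $w$. In $f_v$, substitute the sum of their responses for the old response. This adds fewer than $W/2$ parameters.

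For $i\le m$ and $j\le n$, define the input $(i,j)$ as follows. New node $i$ fires at time $0$, the other new nodes fire after the time $T$ of neuron $v$, and the remaining sources represent $\xi^j$.

Given any labeling of these $mn$ inputs, choose for each $i$ a number $x_i\in X$ that realizes the labels of $(i,1),\dots,(i,n)$. Give new synapse $i$ the delay $d+\tau(x_i)$. On input $(i,j)$, the potential of $v$ up to time $T$ is the same as it was on $(x_i,\xi^j)$. The output is therefore the same too, and the $mn$ inputs are shattered. □

*Proof of Theorem 1.* (b) Let $r$ be the largest even number not exceeding $p$, and let $N=\lfloor W/30\rfloor$. Consider the circuit
$$z=(x+\xi)^{1/r},\qquad y_i=(z+i)^{1/r}\quad(1\le i\le N),\qquad \mathcal C=\bigl(2+Q(y_1,\dots,y_N)\bigr)^{1/r}.$$
It has depth three and size $2N+2\le W/10$.

The monomials $y_1^{e_1}\cdots y_N^{e_N}$ with $0\le e_i<r$ are linearly independent functions of $z>0$. Indeed, analytic continuation around the point $z=-i$ of the real axis multiplies $y_i$ by a primitive $r$-th root of unity and fixes the other $y_j$. The monomials thus transform by distinct characters of $(\mathbb Z/r\mathbb Z)^N$.

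Take the
$$M=\binom{N+r-1}{N}$$
monomials of total degree less than $r$, and regard them as functions $\varphi_1,\dots,\varphi_M$ of $u=x+\xi>0$. They are analytic and independent, so their Wronskian is nonzero at some $u_0>0$. Forming successive differences of rows shows that
$$h^{-M(M-1)/2}\det\bigl(\varphi_l(u_0+kh)\bigr)_{0\le k<M,\ 1\le l\le M}$$
tends to this Wronskian as $h\downarrow0$. Fix $h>0$ for which the determinant is nonzero. A polynomial $Q$ of degree less than $r$ can then be chosen so that $Q(y)$ takes any prescribed values at the $M$ points $u_0+kh$.

Let $n=\lfloor\frac12\log M\rfloor$, so that $n2^n\le M$. At the first $n2^n$ points, prescribe the concatenation of all words in $\{-1,1\}^n$. With
$$X=\{u_0+\nu nh:0\le\nu<2^n\},\qquad \xi^j=(j-1)h,\qquad y_0=2^{1/r},$$
the circuit stores $n$ bits: $x$ selects a word and $\xi$ selects a position in it.

For integers $1\le A\le B$ we have $\log\binom{A+B}{A}=\Theta(A\log(2B/A))$. Since $N=\Theta(W)$ and $p/3\le r-1\le p$, it follows that $n=\Omega(\log\binom{W+p}{p})$. Lemma 4 gives the claim.

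(c) Use the same circuit with $r=2$ and all $M=2^N$ multilinear monomials. Every radicand except the last is affine.

(a) We may assume $D\le W$. Fix $m$ examples. The *level* of a neuron is the length of a longest path leading to it from an input node; a neuron that no such path reaches can be treated in the same way once its own predecessors have been handled. We regard every neuron without predecessors as an input node, so that all neurons influencing the output have level at most $D$.

We refine a partition of the parameter space level by level, maintaining the following property. On each cell and for each example, it is fixed which of the neurons treated so far fire. Their firing times are fixed rational functions of the parameters, with a common denominator that does not vanish on the cell.

For a neuron on the next level, call $0$ and the times $\tau_i+d_i+\beta_k$ its *events*. First refine the partition so that the order of the events is fixed. On each half-open interval between consecutive events, and after the last event, the potential then has a fixed expression $\alpha t+\gamma$. For a step pulse, $\alpha=0$ and $\gamma$ has degree at most $p$ in the weights. For a piecewise linear pulse with linear summation, $\alpha$ is a linear form in the weights.

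Refine again so as to fix the sign of $\alpha$ and the signs of $\alpha t+\gamma-\theta$ at the ends of each interval. This determines whether the neuron is silent, fires at a particular event, or fires at a particular crossing $(\theta-\gamma)/\alpha$.

For step pulses all firing times remain affine. In the other case, multiply the common denominator by the forms $\alpha$ of the crossings that occur. A level with $k$ neurons raises the degrees of the numerators and the denominator by at most $k+1$. These degrees therefore never exceed $2W$.

One last refinement compares the outputs with the thresholds of the examples. Each of the $2D+1$ refinements involves, on each cell, $O(mW^2)$ polynomials of degree $O(W+p)$. If the examples are shattered, (1) gives
$$2^m\le\bigl(O(mW^2(W+p))\bigr)^{W(2D+1)}.$$
Hence $m=O(WD\log(Wp))$. □

Parts (a) and (b) together characterize the pulses for which Schmitt's bound holds.

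**Corollary 5.** *For a pulse $\varepsilon$ the following are equivalent:*

1. *$\varepsilon$ is a step pulse.*
2. *$\operatorname{Pdim}_\varepsilon(W,D,p)=O(W\log(Wp))$ for every fixed $D$, uniformly in $p$.*
3. *$\operatorname{Pdim}_\varepsilon(W,3,W)=o(W^2)$.*

## 5 Networks with Linear Summation

The output interaction used above has many fixed coefficients. We now remove nonlinear interactions altogether. By Theorem 1(a), triangular pulses then give $O(W\log W)$ at constant depth. Rounding the peak changes the situation.

The *Newton polygon* of a polynomial in two variables is the convex hull of its exponent vectors. We use the disproof in [9] of the $\tau$-conjecture for Newton polygons [16], in the following form.

**(N)** *For every $A$ there are an integer $s\ge2$ and a polynomial $f\in\mathbb C[X,Y]$ whose Newton polygon has more than $s^A$ vertices, such that $f$ is a sum of at most $s$ products, each of at most $s$ polynomials with at most $s$ monomials.*

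Only the next theorem depends on (N).

**Theorem 6.** *For the alpha pulse,*
$$\limsup_{W\to\infty}\frac{\operatorname{Pdim}^{\rm lin}_\varepsilon(W,5)}{W\log W}=\infty.$$

An arithmetic circuit is *constant-free* if it uses only $+,-,\times$, the variables, and the constant $1$.

**Theorem 7.** *Assume that the permanent has constant-free arithmetic circuits of polynomial size. Then, for every rounded pulse and every fixed $D\ge5$,*
$$\operatorname{Pdim}^{\rm lin}_\varepsilon(W,D)=\Omega\!\left(W\Bigl(\frac{\log W}{(\log\log W)^2}\Bigr)^{D-3}\right).$$
*Moreover, $\operatorname{Pdim}^{\rm lin}_\varepsilon(W,C\log W)=\Omega(W^{1+c})$ for some constants $c,C>0$. Under the same assumption, both bounds hold with interactions of degree two for every pulse that is not a step pulse.*

In this section all root circuits have index two and affine radicands. We first enlarge the set of available gates. A *power gate* of exponent $k$ raises an affine function of its predecessors to the $k$-th power. The following argument is familiar from approximation theory [18].

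**Lemma 8.** *Suppose that a circuit storing $n$ bits contains power gates of exponent at most $k$, none of which is the output or a successor of $x$. They can be replaced by square-root gates without increasing the depth. The new circuit stores $n$ bits, and its size is larger by a factor of at most $(k+1)^2$.*

*Proof.* All derivatives of $\varphi(u)=\sqrt u$ are nonzero at $1$. Uniformly for bounded $u$,
$$u^k=\lim_{h\to0}\frac{1}{h^k\varphi^{(k)}(1)}\sum_{j=0}^k(-1)^{k-j}\binom kj\sqrt{1+jhu}.$$
Replace each power gate by the square roots on the right, and absorb their linear combination into the affine functions of its successors. Only finitely many strict inequalities must be preserved, so sufficiently small values of $h$ work. □

An *exponential gate* has one predecessor, which is a square-root gate with value $z$. It computes $\exp(\lambda/(b-z))$, where $\lambda>0$ and $b$ exceeds all values of $z$ that occur.

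**Lemma 9.** *For the alpha pulse, Lemma 4 remains valid, with linear summation, if gates other than the output are allowed to be exponential gates.*

*Proof.* We must show that one neuron can supply the value of such a gate to any accuracy. Its predecessor fires at time $T-\eta\tilde z$, where $\eta$ and $|\tilde z-z|$ can be made arbitrarily small. Connect the clock with weight $-1$ and delay $T$. Connect the predecessor with weight $e^{-\eta\lambda}$ and delay $\eta(b+\lambda)$. Put
$$\delta=\eta(b+\lambda-\tilde z)>0,\qquad \rho=e^{\eta(b-\tilde z)}>1.$$
The potential at time $T+t$ is nonpositive for $t\le\delta$, and equals $e^{-t}(\rho(t-\delta)-t)$ for $t\ge\delta$. It is thus positive exactly for $t>t_0$, where
$$t_0=\frac{\rho\delta}{\rho-1}\ \longrightarrow\ 1+\frac{\lambda}{b-z}.$$
With a small positive threshold, the neuron fires arbitrarily close to $T+t_0$. Finally,
$$S^{-1}e^{S-1}\,\varepsilon(S-t_0)\longrightarrow e^{t_0-1}\qquad(S\to\infty).$$
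Hence the neuron supplies the required approximation. □

*Proof of Theorem 6.* Take $f$ and $s$ from (N), with $A$ large. Since $f$ has at most $s^{s+1}$ monomials, $s$ tends to infinity with $A$.

*Sign patterns.* Every vertex of the Newton polygon is the unique maximizer of a linear function $(a,b)\mapsto ua\pm b$. Choose $V\ge s^A/2$ vertices $(a_v,b_v)$ for which the sign is the same. Let $u_v$ be the corresponding values of $u$, and $c_v$ the coefficients of $f$ at these vertices. The integers $a_v$ are distinct.

Let $n$ be the largest integer with $4^n<V$. Choose angles $\alpha_j,\beta_j$, $j\le n$, independently and uniformly, and assign to vertex $v$ the word
$$\bigl(\operatorname{sign}\cos(\beta_j+\alpha_ja_v+\arg c_v)\bigr)_{j\le n}.$$
These words are uniformly distributed and pairwise independent. By Chebyshev's inequality, a given word is missed with probability at most $2^n/V$. We can therefore fix angles for which all $2^n$ words occur and no cosine vanishes.

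Put $Y=e^{\pm\Lambda}$, with the common sign, and $X_v=e^{\Lambda u_v}$. Define
$$F_j(X)=\operatorname{Re}\bigl(e^{\mathrm i\beta_j}f(e^{\mathrm i\alpha_j}X,Y)\bigr).$$
As $\Lambda\to\infty$, the term of vertex $v$ dominates $F_j(X_v)$. Fix $\Lambda$ so large that the signs of $F_1(X_v),\dots,F_n(X_v)$ form the word of $v$, for every $v$. It remains to compute
$$F=\sum_j\xi_jF_j(X),$$
with the unit vectors serving as $\xi^1,\dots,\xi^n$.

*The first two levels.* Choose $0<X_0<\min_vX_v$. For large $b$ we can write $X_v=X_0\exp(1/(b-z_v))$ with $0<z_v<b$. Let $x$ range over the numbers $z_v^2$. The first level computes $z=\sqrt x$. On the second level, at most $s^3$ exponential gates compute constant multiples of the positive powers of $X$ that occur in the factors of $f$.

*Real products.* As in [13], interpolation removes the complex numbers. For a complex constant $c$ there are real constants $\gamma_0,\dots,\gamma_s$ such that
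$$\operatorname{Re}\Bigl(c\prod_{l=1}^s(A_l+\mathrm iB_l)\Bigr)=\sum_{\nu=0}^s\gamma_\nu\prod_{l=1}^s(A_l+\nu B_l)$$
for all real $A_l,B_l$. Thus $F$ is a linear combination of at most $ns(s+1)$ products. Each has $q=s+1$ factors, which are real affine functions of $\xi$ and of the second level.

*The last three levels.* We compute a product $\zeta_1\cdots\zeta_q$ through power sums, as in [24]. Let $\pi_\nu=\sum_l\zeta_l^\nu$. Expanding $\exp(\sum_l\ln(1+h\zeta_l))$ shows that the product is the coefficient of $h^q$ in
$$\sum_{\mu=0}^q\frac1{\mu!}\Bigl(\sum_{\nu=1}^q\frac{(-1)^{\nu-1}}{\nu}\pi_\nu h^\nu\Bigr)^{\mu}.$$
This polynomial in $h$ has degree at most $q^2$. The coefficient is therefore a fixed linear combination of its values at $q^2+1$ points. Power gates on level three provide the $\zeta_l^\nu$, and power gates on level four provide the $\mu$-th powers. The output gate computes $\sqrt{C+F}$ for a large constant $C$.

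We have $n=O(s^2)$. After applying Lemma 8, the circuit has depth five and size at most $s^{C'}$, with $C'$ an integer independent of $A$. It stores $n\ge\frac A2\log s-2$ bits. For $W=10s^{C'}$, Lemma 9 gives VC dimension $\Omega(A\,W\log W)$. Since $A$ was arbitrary, the theorem follows. □

A general rounded pulse need not provide exponential gates. We obtain high powers from square roots instead. For $\delta_1,\delta_2,\ldots>0$, define multilinear polynomials $R_{i,k}(Y_1,\dots,Y_i)$, $0\le k<2^i$, by $R_{0,0}=1$ and
$$R_{i,k}=\Bigl(\frac2{\delta_i}\Bigr)^{k}\sum_{j=0}^k\ \sum_{l=0}^{\lfloor j/2\rfloor}(-1)^{k-j}\binom kj\binom{\lfloor j/2\rfloor}{l}\,\delta_i^{\,l}\;Y_i^{\,j\bmod2}\,R_{i-1,l}. \tag{3}$$

**Lemma 10.** *For every $L\geq0$ and $\gamma>0$ there are $\delta_1,\dots,\delta_L>0$ such that*
$$\Bigl|R_{L,k}\bigl(\sqrt{1+\delta_1z},\dots,\sqrt{1+\delta_Lz}\bigr)-z^k\Bigr|\le\gamma$$
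*for all $z\in[0,1]$ and $0\le k<2^L$.*

*Proof.* The case $L=0$ is trivial. For $i=L\geq1$, replace $R_{L-1,l}$ in (3) by $z^l$ and put $Y_L=\sqrt{1+\delta_Lz}$. Two applications of the binomial theorem turn the right-hand side into
$$\left(\frac{2(\sqrt{1+\delta_Lz}-1)}{\delta_L}\right)^k.$$
This converges uniformly to $z^k$ as $\delta_L\downarrow0$. Fix $\delta_L$ so that the error is at most $\gamma/2$ for all $k<2^L$. The coefficients in (3) are now fixed. By induction, $\delta_1,\dots,\delta_{L-1}$ can be chosen so that undoing the replacement adds an error of at most $\gamma/2$. □

The proof of Theorem 7 uses four known facts. Here CH is the counting hierarchy.

- **(F1)** The assumption of Theorem 7 implies $\mathrm{VP}=\mathrm{VNP}$ over $\mathbb R$ and $\mathrm{CH}\subseteq\mathrm{P/poly}$. Under the generalized Riemann hypothesis, the first of these conclusions implies the second [6, 7].
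- **(F2)** Given a constant-free circuit computing an integer and a position written in binary, the bit at that position can be decided in CH [1].
- **(F3)** If functions $g_n:\{0,1\}^{m}\to\{-1,0,1\}$, $m=n^{O(1)}$, have Boolean circuits of polynomial size, then the polynomials $\sum_eg_n(e)\prod_\nu Z_\nu^{e_\nu}$ form a family in VNP. This is Valiant's criterion [6].
- **(F4)** Let a polynomial of degree at most $L$ have an arithmetic circuit of size $L^{O(1)}$. It then has a circuit of size $L^{O(1)}$ with unbounded sums and $O(\log L)$ levels of binary products. It is also an entry of a product of $L$ matrices of order $L^{O(\log L)}$ with affine entries [15, 25].

*Proof of Theorem 7.* We construct an explicit polynomial that reads $n$ bits from $O(n)$ square roots. We then show that the assumption gives it small circuits.

*The polynomial.* Let $M=n2^n$, and let $\sigma_0,\dots,\sigma_{M-1}$ be the concatenation of the words of $\{-1,1\}^n$ in lexicographic order. Put $K=4M^2$ and
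$$B(u)=\sum_{b=0}^{K-1}\sigma_{\lfloor bM/K\rfloor}\binom Kbu^b(1-u)^{K-b}.$$
Let $u_l=(l+\frac12)/M$ for $0\le l<M$. By Chebyshev's inequality, a binomial variable $b$ with parameters $K,u_l$ satisfies $|b/K-u_l|<1/(2M)$ with probability at least $3/4$. Hence $\frac12\le\sigma_lB(u_l)\le1$.

Let $L=4n+3$, so that $2K<2^L$. Expand $B$ and replace $u^k$ by $R_{L,2k}$, obtaining
$$Q_n=\sum_{b=0}^{K-1}\sum_{k=b}^K\sigma_{\lfloor bM/K\rfloor}(-1)^{k-b}\binom Kb\binom{K-b}{k-b}R_{L,2k}.$$
By Lemma 10 we can choose the $\delta_i$ so that $Q_n(y)$, with $y_i=\sqrt{1+\delta_iz}$, is within $1/4$ of $B(z^2)$ on $[0,1]$. The computation
$$z=\sqrt{x+\xi},\qquad y_i=\sqrt{1+\delta_iz},\qquad \mathcal C=\sqrt{2+Q_n(y)} \tag{4}$$
then stores $n$ bits, with $X=\{u_{\nu n}:0\le\nu<2^n\}$, $\xi^j=(j-1)/M$, and $y_0=\sqrt2$.

*Its complexity.* Unroll (3). This writes $Q_n$ as a sum over $O(L)$ integers of $L$ bits each, namely $b,k$ and $k_L=2k,\ j_L,\ k_{L-1},\dots,j_1,\ k_0$. Their ranges can be checked in polynomial time. Each summand is the product of an efficiently computable sign, $2L+2$ binomial coefficients, and
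$$\prod_{i=1}^L(2/\delta_i)^{k_i}\,\delta_i^{\,k_{i-1}}\,Y_i^{\,j_i\bmod2}.$$

Expand each binomial coefficient in binary as $\sum_c\mathrm{bit}_c\,2^c$. This adds one $L$-bit summation index for each of them. The number $\binom kj$ is digit $j$ of $(2^{k+1}+1)^k$ in base $2^{k+1}$, and repeated squaring gives this integer a constant-free circuit of size $O(L)$. By (F1) and (F2), the bits have Boolean circuits of polynomial size.

Let $e$ be the string of the $O(L^2)$ bits of all summation indices. If an index $c$ has bits $c_\nu$, then $\alpha^c=\prod_\nu(\alpha^{2^\nu})^{c_\nu}$ for any constant $\alpha>0$. Also, $j_i\bmod 2$ is a single bit of $e$. Thus $Q_n$ arises from a polynomial as in (F3) by substituting real constants or variables $Y_i$ for the $Z_\nu$. By (F1), $Q_n$ has real arithmetic circuits of size $L^{O(1)}$, whatever the $\delta_i$ are. Its degree is at most $L$.

*Constant depth.* Let $\Delta=D-3$ and $q=\lceil L^{1/\Delta}\rceil$. Evaluate the matrix product from (F4) in $\Delta$ rounds, multiplying groups of $q$ matrices in each round and padding with identity matrices. Every entry computed in a round is a sum of $L^{O(q\log L)}$ products of $q$ earlier entries. By the identity
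$$\zeta_1\cdots\zeta_q=\frac1{2^q\,q!}\sum_{e\in\{-1,1\}^q}e_1\cdots e_q\,(e_1\zeta_1+\dots+e_q\zeta_q)^q,$$
each round needs one level of power gates. Lemma 8 now turns (4) into a root circuit with affine radicands, depth $\Delta+3=D$, and size $2^{O(n^{1/\Delta}\log^2n)}$. This size is at most $W/10$ for some
$$n=\Omega\bigl((\log W/(\log\log W)^2)^{\Delta}\bigr).$$

*Logarithmic depth.* Use the first part of (F4) instead, and write each binary product as a difference of squares. The resulting root circuit has size $n^{O(1)}$ and depth $O(\log n)$. Hence $n$ can be a fixed positive power of $W$.

In both cases Lemma 4 gives the stated bound. By Lemma 3 the network uses linear summation if the pulse is rounded, and interactions of degree two otherwise. □

The proof used the assumption only through the two conclusions in (F1). This gives the following.

**Corollary 11.** *Suppose that $\operatorname{Pdim}^{\rm lin}_\varepsilon(W,5)=O(W\log W)$ for at least one rounded pulse, for instance $e^{-t}-e^{-2t}$. Then the permanent has no constant-free arithmetic circuits of polynomial size. Under the generalized Riemann hypothesis it also follows that $\mathrm{VP}\ne\mathrm{VNP}$ over $\mathbb R$.*

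## 6 Networks of Arbitrary Depth

For algebraic pulses we can compare the depth-three networks of Section 4 with networks of any depth.

**Theorem 12.** *Consider a network with an algebraic pulse, $W$ parameters, and $N$ neurons whose interactions have degrees at most $p_1,\dots,p_N\ge1$. Its pseudo-dimension is*
$$O\Bigl(W^2+W\sum_{k=1}^N\log p_k\Bigr).$$
*In particular, $\operatorname{Pdim}_\varepsilon(W,D,p)=O(W^2\log(2p))$, uniformly in $D$.*

*Proof.* We eliminate the firing times one at a time, as in cylindrical algebraic decomposition [8]. Only roots of polynomials of low degree will have to be followed, which keeps the degrees singly exponential.

Suppose first that the pieces are polynomials in $t$. Number the neurons topologically, with the output last, and fix an example $(s,y)$. Introduce a variable $t_k$ for the firing time of neuron $k$, with value $0$ if the neuron is silent. Let $\mathcal F_k$ consist of the following polynomials in the parameters and $t_1,\dots,t_k$:

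- $t_k$, and also $t_N-y$ if $k=N$;
- $t_k-\tau_i-d_i-\beta$, for each synapse $i$ of neuron $k$ and each breakpoint $\beta$;
- the potential at time $t_k$ minus the threshold, for each assignment of a piece, or of the zero function, to every synapse of neuron $k$.

If neuron $k$ has $n_k$ synapses, there are $2^{O(n_k+1)}$ such polynomials, of degree $O(p_k)$.

Put $\mathcal G_N=\mathcal F_N$ and $\mathcal F_0=\emptyset$. The set $\mathcal G_{k-1}$ contains $\mathcal F_{k-1}$, the coefficients with respect to $t_k$ of all $f\in\mathcal F_k$, and the coefficients with respect to a new variable $Z$ of all resultants
$$\operatorname{Res}_{t_k}(\tilde f,\,Z-g).$$
Here $\tilde f$ has positive degree in $t_k$ and arises from some $f\in\mathcal F_k$ by deleting zero or more leading terms. The polynomial $g$ is a member of $\mathcal G_k$ or a derivative, of any order, of $f$ with respect to $t_k$.

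Apart from the addition of $\mathcal F_{k-1}$, this step multiplies the number of polynomials by $2^{O(n_k+1)}p_k^{O(1)}$ and their degree by $O(p_k)$. So both the number and the degrees of the members of $\mathcal G_0$ are $2^{O(H)}$, where $H=W+\sum_k\log p_k$.

Let $C$ be a connected set on which all members of $\mathcal G_{k-1}$ have constant sign. Each $f\in\mathcal F_k$ has constant degree in $t_k$ over $C$. If this degree is positive, its complex roots $\alpha$ vary continuously. For the truncation of that degree, the resultant is a nonzero multiple of $\prod_\alpha(Z-g(\alpha))$. The number of roots with $g(\alpha)=0$, counted with multiplicity, is therefore constant on $C$. Under a small motion in $C$, roots with $g\ne0$ keep this property by continuity. By the count, roots with $g=0$ keep theirs as well.

Taking derivatives of $f$ for $g$ shows that multiple roots do not split. The distinct real roots of $f$ thus form continuous functions on $C$, and every member of $\mathcal G_k$ has constant sign along each of them. Since $\mathcal F_k\subseteq\mathcal G_k$, roots of two members of $\mathcal F_k$ coincide either everywhere on $C$ or nowhere. Their order is constant, and so are the signs of $\mathcal F_k$ between them.

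Now start from a connected set of parameters on which $\mathcal G_0$ has constant signs. Suppose inductively that the set of silent neurons among $1,\dots,k-1$ is fixed, that the graph $C$ of $(t_1,\dots,t_{k-1})$ is connected, and that $\mathcal G_{k-1}$ has constant signs on $C$. The signs of $\mathcal F_k$ determine at which times $t\ge0$ the potential of neuron $k$ is at least its threshold. Hence this neuron is either silent throughout, or fires throughout at one of the continuous roots just described. In the silent case, $t_k=0$ is also such a root. This proves the induction step.

In particular, the sign of $t_N-y$ is constant. Apply (1) to the union of the sets $\mathcal G_0$ for $m$ shattered examples. It gives $2^m\le(m2^{O(H)})^W$, and so $m=O(WH)$.

If the pieces are polynomials in $e^{-\lambda t}$, replace every time and delay $u$ by $e^{\lambda u}$. This preserves order and turns the breakpoint comparisons into polynomial inequalities. After multiplication by a power of $e^{\lambda t_k}$, the threshold comparisons are polynomial of degree $O(p_k)$. The same argument applies. □

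Combining this with Theorem 1(b) and (c) yields tight bounds.

**Corollary 13.** *Let $\varepsilon$ be algebraic and not a step pulse. For large $W$, uniformly in $D\ge3$ and $p\ge W^2$,*
$$\operatorname{Pdim}_\varepsilon(W,D,p)=\Theta(W^2\log p).$$
*If $\varepsilon$ is also rounded, consider networks with linear summation in the hidden neurons and an output interaction of degree at most $W$. Their largest pseudo-dimension is $\Theta(W^2)$ under every depth bound $D\ge3$.*

## 7 Discussion

With step pulses, a neuron can fire only when some incoming pulse changes its value. The interaction selects one of these moments but cannot create a new one. This is why its degree enters Schmitt's bound only logarithmically. With sloped pulses, firing times can be roots of nonlinear equations, and the algebraic degrees of different neurons in one layer multiply. Width then has an effect that, for step pulses, only depth can have.

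The results have the following limits. Theorem 1(b) improves on $W\log(Wp)$ only when the degree grows, and its output polynomial may have exponentially many fixed coefficients. The upper bound for step pulses allows the same polynomials, so the separation is caused by the pulse alone. Theorem 6 needs no nonlinear interactions, but it relies on [9], gives no explicit rate, and uses long time intervals. Theorem 7 is conditional. Its role is to show how strong the expected upper bound would be.

All the lower bounds concern the worst architecture and the worst input distribution, and they require very fine timing. High precision is unavoidable here: parameters of $O(\log W)$ bits give VC dimension $O(W\log W)$ by counting.

## 8 Conclusion

For constant-depth networks with polynomial interactions, the bound $O(W\log(Wp))$ characterizes the step pulses. In this sense the model of [23] is as general as it can be. Any other pulse gives quadratic VC dimension at depth three when the degree is of order $W$.

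The main remaining case is the double exponential pulse with linear summation. For commensurable time constants, Theorem 12 bounds its pseudo-dimension by $O(W^2)$. By Corollary 11, reducing this to $O(W\log W)$ at depth five would solve a central problem of arithmetic complexity. It is natural to ask instead whether square roots alone suffice for an analogue of Theorem 6.

## References

[1] E. Allender, P. Bürgisser, J. Kjeldgaard-Pedersen, and P. B. Miltersen. On the complexity of numerical analysis. *SIAM Journal on Computing*, 38:1987–2006, 2009.

[2] M. Anthony and P. L. Bartlett. *Neural Network Learning: Theoretical Foundations.* Cambridge University Press, 1999.

[3] P. L. Bartlett, N. Harvey, C. Liaw, and A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *Journal of Machine Learning Research*, 20(63):1–17, 2019.

[4] P. L. Bartlett, V. Maiorov, and R. Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Computation*, 10:2159–2173, 1998.

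[5] S. Basu, R. Pollack, and M.-F. Roy. On the Betti numbers of sign conditions. *Proceedings of the American Mathematical Society*, 133:965–974, 2005.

[6] P. Bürgisser. *Completeness and Reduction in Algebraic Complexity Theory.* Springer, 2000.

[7] P. Bürgisser. On defining integers and proving arithmetic circuit lower bounds. *Computational Complexity*, 18:81–103, 2009.

[8] G. E. Collins. Quantifier elimination for real closed fields by cylindrical algebraic decomposition. In *Lecture Notes in Computer Science* 33, pages 134–183. Springer, 1975.

[9] A disproof of the $\tau$-conjecture for Newton polygons. Preprint, arXiv:2612.49731.

[10] D. Dold, D. Elbrächter, and P. Petersen. Upper bounds on the number of causal pieces in spiking neural networks. Preprint, arXiv:2610.22484, 2026.

[11] P. W. Goldberg and M. R. Jerrum. Bounding the Vapnik-Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 18:131–148, 1995.

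[12] J. Göltz et al. Fast and energy-efficient neuromorphic deep learning with first-spike times. *Nature Machine Intelligence*, 3:823–835, 2021.

[13] P. Hrubeš. On the real $\tau$-conjecture and the distribution of complex roots. *Theory of Computing*, 9:403–411, 2013.

[14] P. Koiran. Shallow circuits with high-powered inputs. In *Innovations in Computer Science*, pages 309–320, 2011.

[15] P. Koiran. Arithmetic circuits: The chasm at depth four gets wider. *Theoretical Computer Science*, 448:56–65, 2012.

[16] P. Koiran, N. Portier, S. Tavenas, and S. Thomassé. A $\tau$-conjecture for Newton polygons. *Foundations of Computational Mathematics*, 15:185–197, 2015.

[17] P. Koiran and E. D. Sontag. Neural networks with quadratic VC dimension. *Journal of Computer and System Sciences*, 54:190–198, 1997.

[18] M. Leshno, V. Y. Lin, A. Pinkus, and S. Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks*, 6:861–867, 1993.

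[19] W. Maass. Fast sigmoidal networks via spiking neurons. *Neural Computation*, 9:279–304, 1997.

[20] W. Maass and M. Schmitt. On the complexity of learning for spiking neurons with temporal coding. *Information and Computation*, 153:26–46, 1999.

[21] A. M. Neuman, D. Dold, and P. C. Petersen. Stable learning using spiking neural networks equipped with affine encoders and decoders. Preprint, arXiv:2404.04549.

[22] A. B. Nordmark. Non-periodic motion caused by grazing incidence in an impact oscillator. *Journal of Sound and Vibration*, 145:279–297, 1991.

[23] M. Schmitt. On the sample complexity of learning for networks of spiking neurons with nonlinear synaptic interactions. *IEEE Transactions on Neural Networks*, 15:995–1001, 2004.

[24] A. Shpilka and A. Wigderson. Depth-3 arithmetic circuits over fields of characteristic zero. *Computational Complexity*, 10:1–27, 2001.

[25] L. G. Valiant, S. Skyum, S. Berkowitz, and C. Rackoff. Fast parallel computation of polynomials using few processors. *SIAM Journal on Computing*, 12:641–644, 1983.
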